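\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{hypothesis}{Hypothesis}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{exmp}{Example}[section]

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\LL}{\mathbb L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cE}{\mathcal E}
\newcommand{\cS}{\mathcal S}
\newcommand{\bW}{\mathbf W}
\newcommand{\bN}{\widetilde{\mathbf N}}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\ep}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\large\bf Exact rates of convergence for weighted mean-field systems\\ with common noise and jumps}
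\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
We study how fast $n$ jump-diffusions, interacting through their weighted empirical measure, approach their mean-field limit in $L^p$. The weights are positive and their equation has bounded coefficients. The interaction is Lipschitz in the bounded-Lipschitz metric, with a constant that depends on the total mass. We give necessary and sufficient conditions on this dependence for all such systems to converge at the rate of independent sampling, and for all of them to converge at some polynomial rate. The globally Lipschitz class of Kurtz and Xiong fails both conditions. If the common noise in the weights is Brownian with volatility at most $B$, its worst-case error on $[0,T]$ is $\exp\{-(1+o(1))(\ln\ln n)^2/(8B^2T)\}$. With common jumps we find an exact rate which is slower still. No method that knows the initial law only through $n$ samples has a better worst case on this scale. In contrast, consider mean-field particle filters with bounded Wasserstein-Lipschitz coefficients, uncorrelated noises and sub-Gaussian initial law. For these we prove the sampling rate, in place of the logarithmic rate known under these assumptions. Two applications to control are given.

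\section{Introduction}\label{sec1}

Kurtz and Xiong \cite{KX99} represented a class of nonlinear stochastic partial differential equations by particles that carry weights. With $n$ particles, a basic form of their system is
\begin{equation}\label{intro1}
\left\{\begin{array}{ccl}
dX_i(t)&=&b(X_i(t),\mu^n(t))dt+\sigma(X_i(t),\mu^n(t))d\bW_i(t),\\[2pt]
dA_i(t)&=&A_i(t)\big(\alpha(X_i(t),\mu^n(t))dt+\beta^\top(X_i(t),\mu^n(t))d\bW_i(t)\big),\\[2pt]
\mu^n(t)&=&\frac1n\sum_{i=1}^nA_i(t)\delta_{X_i(t)},
\end{array}\right.
\end{equation}
where $\bW_i=(W_0,W_i)$ consists of a common and a private Brownian motion. In the limit, $\mu^n(t)$ is replaced by the weighted conditional law $\mu(t)=\EE(A(t)\delta_{X(t)}\,|\,W_0)$.

Even for bounded Lipschitz $\alpha$ and $\beta$, the weight equation is not Lipschitz in $(x,a,\mu)$. For this reason the estimates in \cite{KX99,KX01} are localized by stopping the system when the mean square weight becomes large. One obtains error bounds in probability and, under further assumptions, a central limit theorem at scale $n^{-1/2}$ \cite{KX04}. Such statements give no rate for an expected cost.

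Tang and Xiong \cite{TX23,TX24} studied the optimal control of the limit equation, with jumps in \cite{TX24}. They observed that stopping is ill suited to control, and replaced it by an $L_{p,q}$-estimate. Their theorems concern the limit equation without common noise. Their two motivating examples, a market of weighted investors and a partially observed system, both have a common noise. This raises the question of whether the stopping time can be removed for the particle system with common noise, and at what price in the rate.

In this article, we show that the answer depends on how the interaction scales with the total mass $m$. Suppose that a relative perturbation of $\mu$ of size $\delta$, in the bounded-Lipschitz metric, changes the coefficients by at most a constant times $g(m)\delta$. Interaction through the normalized measure corresponds to $g=1$, and the Lipschitz condition of \cite{KX99} to $g(m)=m$. Under Hypothesis \ref{hyp}, and when the common noise in the weights is Brownian with volatility at most $B$, we prove the following.
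\begin{enumerate}[(i)]
\item All systems with a given $g$ converge at the rate of independent sampling if and only if $g(m)=o(\ln m)$ as $m\to\infty$.
\item They all converge at some polynomial rate if and only if $g(m)=O(\ln m)$.
\item For $g(m)=m$, the worst-case error is
\[
\exp\Big\{-(1+o(1))\frac{(\ln\ln n)^2}{8B^2T}\Big\}.
\]
It is attained by a system with bounded smooth coefficients.
\end{enumerate}
When the weights also have common jumps, by factors of at most $e^\Gamma$, the threshold becomes $\sqrt{\ln m\,\ln\ln m}$ and the exponent in (iii) becomes $\ln\ln n\,\ln\ln\ln n/(2\Gamma)$. Thus the stopping time in \cite{KX99,KX01} hides a real loss of accuracy.

The upper bounds come from comparing two weighted particles through
\begin{equation}\label{defZ}
Z=\Big(\sqrt A-\sqrt{\bar A},\ \sqrt{\bar A}\,(X-\bar X)\Big).
\end{equation}
In these variables the constant in Gronwall's inequality involves the total mass, instead of the mean square weight. The lower bounds come from a system in which a large total mass amplifies the sampling error at the speed that this estimate allows.

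The normalized case contains the conditional McKean--Vlasov equations of filtering studied by Buckdahn, Li and Ma \cite{BLM}, and the two works closest to ours belong to this setting. Du, Li and Ye \cite{DLY} treat bounded coefficients, Lipschitz in the Wasserstein distance $W_1$, with uncorrelated noises. They bound the mean square error by $(\ln n)^{-\theta}$ for every $\theta<1/2$. Under the same assumptions, Theorem \ref{thmW} gives $n^{-1}$ in dimension one, $n^{-1}\ln^2 n$ in dimension two and $n^{-2/d}$ in dimension $d\ge3$. Bayraktar, Ekren, He and Zhang \cite{BEHZ} obtain the order $n^{-1/2}$ on the torus, for smooth data and constant volatilities, by Sobolev estimates. They also treat a planner who sees all private noises, which we do not. We need no smoothness, and allow jumps and volatilities that depend on the state and the measure.

Several of our tools are borrowed. Square roots of masses are the cone coordinates of Hellinger--Kantorovich geometry \cite{LMS}. A random exponential discount is used in \cite{DLY}, with a much larger exponent. The estimate for independent samples follows the dyadic method of \cite{DSS,FG}. Hairer, Hutzenthaler and Jentzen \cite{HHJ} showed that rare, strong amplification can destroy all polynomial rates for Euler's scheme. Our minimax bound uses Le Cam's two-point method \cite{Tsy}.

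Section \ref{sec2} states the problem and the results, and Section \ref{sec3} proves existence and uniqueness. The lower bounds are proved in Section \ref{sec4} and the upper bounds in Section \ref{sec5}. Section \ref{sec6} contains two applications, and Section \ref{sec7} lists what remains open. The letter $K$ denotes a constant that may change from line to line, and $\|\cdot\|_p$ is the norm of $L^p(\PP)$. Time arguments are often omitted, and integrands of jump integrals are taken at left limits.

\section{Problem formulation and main results}\label{sec2}

We work on a product space $\Omega^0\times\Omega^1\times\Omega^2\times\cdots$ with the usual augmentation of its natural filtration. The factor $\Omega^0$ carries the common noise: a finite-dimensional Brownian motion $W_0$ and an independent Poisson random measure $N_0$ with marks in $U_0$. The factors $\Omega^i$, $i\ge1$, are identical. Each carries an initial position $\xi_i\in\RR^d$, a finite-dimensional Brownian motion $W_i$ and a Poisson random measure $N_i$ with marks in $U_1$, all independent.

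The intensities together form a $\sigma$-finite measure $\nu$ on the disjoint union $U_*$ of $U_0$ and $U_1$. We write $\bW_i=(W_0,W_i)$ and $\bN_i=N_0+N_i-\nu(dz)dt$. The symbol $\EE'$ denotes integration over the private factors, that is, conditional expectation given the common noise.

A control is a predictable process $u$ on $\Omega^0\times\Omega^1$ with values in a measurable space $U$. Particle $i$ uses $u_i(t)=u(t,\omega^0,\omega^i)$. The particle system on $[0,T]$ is
\begin{equation}\label{sysn}
\left\{\begin{array}{ccl}
dX_i&=&b(X_i,\mu^n,u_i)dt+\sigma(X_i,\mu^n,u_i)d\bW_i+\int_{U_*}\eta(X_i,u_i,z)\bN_i(dt,dz),\\[3pt]
dA_i&=&A_i\Big(\alpha(X_i,\mu^n,u_i)dt+\beta^\top(X_i,\mu^n,u_i)d\bW_i+\int_{U_*}\gamma(X_i,u_i,z)\bN_i(dt,dz)\Big),\\[3pt]
\mu^n&=&\frac1n\sum_{i=1}^nA_i\delta_{X_i},\qquad X_i(0)=\xi_i,\quad A_i(0)=1.
\end{array}\right.
\end{equation}
We split $\sigma=(\sigma^0,\sigma^1)$ and $\beta=(\beta^0,\beta^1)$ into common and private parts. In the limit system, $(\bar X_i,\bar A_i)$ is a process on $\Omega^0\times\Omega^i$ which solves the same two equations with $\mu^n$ replaced by
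\begin{equation}\label{syslim}
\mu(t)=\EE'\big(\bar A_1(t)\delta_{\bar X_1(t)}\big).
\end{equation}

Fix $\kappa\in\{0,1\}$ and put $V(x)=1+\kappa|x|$. Let $\cM$ be the set of nonzero positive measures on $\RR^d$ with $\|\mu\|:=\ip{\mu}{V}<\infty$. For $\mu\in\cM$ we write
\[
m=\mu(\RR^d),\qquad \pi=\mu/m,
\]
and any index or accent on $\mu$ is passed on to $m$ and $\pi$.

\begin{definition}
Let $\LL$ be a set of $1$-Lipschitz functions $f$ with $|f|\le V$, which contains the constant $1$. For $\mu,\mu'\in\cM$, set
\[
\rho(\mu,\mu')=\sup_{f\in\LL}|\ip{\mu-\mu'}{f}|,\qquad
D(\mu,\mu')=\rho(\pi,\pi')+(\|\pi\|+\|\pi'\|)\frac{|m-m'|}{m\vee m'}.
\]
\end{definition}

When $\LL$ contains all such functions, $\rho$ is the bounded-Lipschitz metric for $\kappa=0$. For $\kappa=1$ it is the metric of \cite{TX24}, which equals $W_1$ on probability measures. A finite $\LL$ describes interaction through finitely many statistics. The quantity $D$ measures relative perturbations.

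\begin{definition}
A \emph{gauge} is a nondecreasing function $g:(0,\infty)\to(0,\infty)$ such that $g(m)/m$ is nonincreasing.
\end{definition}

\begin{hypothesis}\label{hyp}
The coefficients are measurable and $\xi_1$ has moments of all orders. There are a gauge $g$, constants $K,k_0>0$ and a bounded function $j\in L^2(\nu)$ such that the following hold for all values of the arguments.
\begin{enumerate}[(1)]
\item For $\varphi=b,\sigma,\alpha,\beta$,
\[
|\varphi(x,\mu,u)-\varphi(y,\mu',u)|\le K\big(|x-y|+g(m\vee m')D(\mu,\mu')\big).
\]
\item $|b(0,\mu,u)|+|\sigma(0,\mu,u)|\le K(1+m)$ and $|\alpha|+|\beta|\le K$.
\item $\eta$ and $\gamma$ are Lipschitz in $x$ with constant $j(z)$. Moreover $|\eta(0,u,z)|+|\gamma(x,u,z)|\le j(z)$ and $1+\gamma\ge k_0$.
\end{enumerate}
\end{hypothesis}

Coefficients that are $\rho$-Lipschitz functions of $\pi$ satisfy (1) with $g=1$. The identity $\mu-\mu'=m(\pi-\pi')+(m-m')\pi'$, used with $m\ge m'$, gives
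\begin{equation}\label{rhoD}
\rho(\mu,\mu')\le(m\vee m')D(\mu,\mu')\le 2(\|\pi\|+\|\pi'\|)\rho(\mu,\mu').
\end{equation}
So for $\kappa=0$ and $g(m)=m$, condition (1) says exactly that the coefficients are Lipschitz in $(x,\mu)$, as in \cite{KX99}.

We measure the error by $e_n(p)=\sup_{t\le T}\EE\,\cE_n(t)^p$, $p\ge1$, where
\[
\cE_n(t)=\rho(\mu^n(t),\mu(t))+\rho(\pi^n(t),\pi(t))+\sup_{s\le T}\big(|X_1(s)-\bar X_1(s)|+|A_1(s)-\bar A_1(s)|\big).
\]
The benchmark is the usual rate for independent samples,
\[
\ep_n=\begin{cases}
n^{-1/2},&\text{if $\LL$ is finite or } d=1,\\
n^{-1/2}\ln(1+n),&\text{if $\LL$ is infinite and } d=2,\\
n^{-1/d},&\text{if $\LL$ is infinite and } d\ge3.
\end{cases}
\]

\begin{problem}
Decide when $e_n(p)\le K\ep_n^p$, and find the true rate in the Lipschitz case $g(m)=m$.
\end{problem}

All upper bounds below are uniform over controls, and over initial laws that obey the same moment bounds.

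\begin{theorem}\label{thmE}
Under Hypothesis \ref{hyp}, the particle system and the limit system have unique strong solutions, and $e_n(p)=O((\ln n)^{-q})$ for all $p,q\ge1$.
\end{theorem}

For sharp results we specify the common noise in the weights. Fix $T$ and one of the following two cases, with its constant $B>0$ or $\Gamma>0$.
\begin{enumerate}
\item[(B)] $|\beta^0|\le B$, and $\gamma=0$ for $z\in U_0$. We then put
\[
I(r)=\frac{r^2}{2B^2T},\qquad s_n=\frac{(\ln\ln n)^2}{8B^2T}.
\]
\item[(J)] $\ln(1+\gamma)\le\Gamma$ for $z\in U_0$. We then put
\[
I(r)=\frac{r\ln(1+r)}{\Gamma},\qquad s_n=\frac{\ln\ln n\,\ln\ln\ln n}{2\Gamma}.
\]
\end{enumerate}
In both cases $I(\frac12\ln\ln n+O(1))\sim s_n$. Let $\cS(g)$ be the class of all systems of the chosen case which satisfy Hypothesis \ref{hyp} with $\kappa=0$ and gauge $g$. The dimensions, the set $\LL$ and the other constants are arbitrary.

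Our first main result locates the two thresholds.

\begin{theorem}[Necessary and sufficient conditions]\label{thmT}
Let $g$ be a gauge and
\[
g^*=\limsup_{r\to\infty}\frac{g(e^r)^2}{I(r)}.
\]
\begin{enumerate}[(a)]
\item If $g^*=0$, every system in $\cS(g)$ satisfies $e_n(p)\le K_p\ep_n^p$ for all $p\ge1$. If $g^*>0$, some system in $\cS(g)$ satisfies $e_n(1)/\ep_n\to\infty$.
\item If $g^*<\infty$, then for every system in $\cS(g)$ and every $p\ge1$ there is $\theta>0$ with $e_n(p)\le Kn^{-\theta}$. If $g^*=\infty$, some system in $\cS(g)$ satisfies $\limsup_n n^\theta e_n(1)=\infty$ for all $\theta>0$.
\end{enumerate}
\end{theorem}

The second gives the rate in the Lipschitz case, with the constant in the exponent.

\begin{theorem}[Exact rate]\label{thmKX}
Let $g(m)=m$.
\begin{enumerate}[(a)]
\item Every system in $\cS(g)$ satisfies $e_n(p)\le e^{-(1-o(1))s_n}$ for each $p\ge1$.
\item There is an uncontrolled system in $\cS(g)$, with $d=2$ and bounded smooth coefficients, such that $e_n(p)=e^{-(1+o(1))s_n}$ for each $p\ge1$. For this system and some $\Phi\in C_c^\infty(\RR^2)$,
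\[
\EE\Phi(X_1(T))-\EE\Phi(\bar X_1(T))=e^{-(1+o(1))s_n}.
\]
\item For the coefficients in (b) there is $\psi\in C_c^\infty(\RR^2;\RR^2)$ with the following property. If $\widehat\psi_n$ is any measurable function of $\xi_1,\dots,\xi_n$, the driving noises and an independent randomization, then
\[
\sup\EE\big|\widehat\psi_n-\ip{\pi(T)}{\psi}\big|\ge e^{-(1+o(1))s_n},
\]
where the supremum is over initial laws on the two points $(\pm1,0)$.
\end{enumerate}
\end{theorem}

Finally, we treat test functions of linear growth. Part (a) below contains the model of \cite[Corollary 2.1]{DLY}.

\begin{theorem}[Wasserstein interaction]\label{thmW}
Suppose that Hypothesis \ref{hyp} holds with $\kappa=1$ and $g=1$. Suppose also that $b$ and $\sigma$ are bounded, $\eta=0$, and $\EE e^{c|\xi_1|^2}<\infty$ for some $c>0$.
\begin{enumerate}[(a)]
\item If $\sigma^0=0$, then $e_n(p)\le K_p\ep_n^p$ for all $p\ge1$.
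\item For general $\sigma^0$ and each $p\ge1$, we have $e_n(p)\le Kn^{-\theta}$ for some $\theta>0$. There is such a system with $e_n(2)/\ep_n^2\to\infty$.
\end{enumerate}
\end{theorem}

\section{Existence and uniqueness for the two systems}\label{sec3}

Hypothesis \ref{hyp} is in force. We call a family of nonnegative processes $Y$ \emph{tame} if, for every $p<\infty$, the norms $\|\sup_{t\le T}Y(t)\|_p$ are bounded uniformly in all indices and in the control. Sums, products, averages and $\EE'$ preserve tameness. Since $g(m)\le g(1)(1+m)$, so does $g$.

Given a progressively measurable $\cM$-valued process $\lambda$, the \emph{equation with input $\lambda$} is the pair of equations for one particle in (\ref{sysn}), with $\lambda$ in place of $\mu^n$. We begin with three lemmas.

\begin{lemma}\label{lemmom}
For solutions with arbitrary inputs, $A$ and $1/A$ are tame. If the masses of the inputs are tame, the equation has a unique solution and $|X|$ is tame. For solutions of the particle system or the limit system, the positions, the weights, the masses and the reciprocals of the last two are tame.
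\end{lemma}

\begin{proof}
For real $q$, It\^o's formula gives
\begin{equation}\label{Aq}
dA^q=A^q\Big(\alpha_qdt+q\beta^\top d\bW+\int_{U_*}\gamma_q\,\bN(dt,dz)\Big),
\end{equation}
where $\gamma_q=(1+\gamma)^q-1$ and $\alpha_q=q\alpha+\frac{q(q-1)}2|\beta|^2+\int(\gamma_q-q\gamma)d\nu$. By Hypothesis \ref{hyp}(2)--(3), $|\gamma_q|\le K_qj$ and $|\alpha_q|\le K_q$, whatever the input. The BDG, Kunita \cite[Theorem 4.4.23]{App} and Gronwall inequalities show that $A^q$ is tame.

The equation for $X$ does not contain $A$. It is Lipschitz in $x$, and its coefficients at $x=0$ grow at most linearly in the mass of the input. This gives the second claim by the same inequalities. Finally, $m^n$ and $m$ are averages of weights. They and their reciprocals are tame by Jensen's inequality, and the second claim applies.
\end{proof}

\begin{lemma}\label{lemD}
Let $(X,A)$ and $(\bar X,\bar A)$ be $\RR^d\times(0,\infty)$-valued variables on a probability space with expectation $\mathbf E$. Let $\mu=\mathbf E(A\delta_X)$ and $\bar\mu=\mathbf E(\bar A\delta_{\bar X})$ belong to $\cM$, and let $Z$ be given by (\ref{defZ}). If $v=\ip{\pi+\bar\pi}{V^2}$ is finite, then
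\[
\bar m\,D(\mu,\bar\mu)^2\le81\,v\,\mathbf E|Z|^2.
\]
\end{lemma}

\begin{proof}
Put $\delta=(\mathbf E|Z|^2/\bar m)^{1/2}$. The triangle inequality in $L^2$ gives $|\sqrt m-\sqrt{\bar m}|\le\sqrt{\bar m}\,\delta$. Hence $|m-\bar m|/(m\vee\bar m)\le2\delta$. It also follows that the unit vectors $r=\sqrt{A/m}$ and $\bar r=\sqrt{\bar A/\bar m}$ of $L^2$ are at distance at most $2\delta$. For $f\in\LL$,
\[
\ip{\pi-\bar\pi}{f}=\mathbf E\Big((r-\bar r)\,rf(X)+r\bar r\big(f(X)-f(\bar X)\big)+(r-\bar r)\,\bar rf(\bar X)\Big).
\]
By the Cauchy--Schwarz inequality, the three terms are at most $2\delta\sqrt v$, $\delta$ and $2\delta\sqrt v$ in absolute value. Since $v\ge1$ and $\|\pi\|+\|\bar\pi\|\le2\sqrt v$, we obtain $D\le9\delta\sqrt v$.
\end{proof}

\begin{lemma}\label{lemZ}
Let $(X,A)$ and $(\bar X,\bar A)$ solve the equations with inputs $\lambda$ and $\bar\lambda$, with the same noise, control and initial value. Let $\Delta$ be a process such that
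\[
|\varphi(x,\lambda,u)-\varphi(x,\bar\lambda,u)|\le K\Delta\qquad\text{for all $x,u$ and }\varphi=b,\sigma,\alpha,\beta.
\]
Then the process (\ref{defZ}) satisfies $dZ=F^1dt+F^2d\bW+\int F^3\,\bN(dt,dz)$ and $Z(0)=0$, where
\[
|F^1|+|F^2|\le K\big(|Z|+\sqrt{\bar A}\,\Delta\big),\qquad |F^3|\le Kj(z)|Z|.
\]
\end{lemma}

\begin{proof}
Let $R=\sqrt A$. By (\ref{Aq}) with $q=1/2$, it solves a linear equation with coefficients
\[
\gamma_*=\sqrt{1+\gamma}-1,\qquad\beta_*=\tfrac12\beta,\qquad\alpha_*=\tfrac12\alpha-\tfrac18|\beta|^2-\tfrac12\int\gamma_*^2\,d\nu.
\]
Up to constants, these have the same bounds and Lipschitz properties as $\gamma,\beta,\alpha$. Let a bar denote evaluation along the second solution, and let $\delta\varphi=\varphi-\bar\varphi$. The coefficients of $R-\bar R$ are
\[
(R-\bar R)\varphi+\bar R\,\delta\varphi,\qquad\varphi=\alpha_*,\beta_*,\gamma_*.
\]
By the product rule, the drift, diffusion and jump coefficients of $\bar R\,\delta X$ are
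\[
\bar R\Big(\bar\alpha_*\delta X+\delta b+\delta\sigma\,\bar\beta_*+\int\bar\gamma_*\delta\eta\,d\nu\Big),\qquad
\bar R\big(\delta X\,\bar\beta_*^\top+\delta\sigma\big),\qquad
\bar R\big(\bar\gamma_*\delta X+(1+\bar\gamma_*)\delta\eta\big).
\]
For $\varphi=b,\sigma,\alpha_*,\beta_*$ we have $\bar R|\delta\varphi|\le K(|Z|+\bar R\Delta)$. For $\varphi=\eta,\gamma_*$ we have $\bar R|\delta\varphi|\le Kj|Z|$. The claim follows.
\end{proof}

We shall also use the elementary bound
\begin{equation}\label{back}
|X-\bar X|+|A-\bar A|\le\big(\bar A^{-1/2}+A^{1/2}+\bar A^{1/2}\big)|Z|.
\end{equation}

\begin{proof}[Proof of existence and uniqueness in Theorem \ref{thmE}]
The coefficients of (\ref{sysn}) are locally Lipschitz on $(\RR^d\times(0,\infty))^n$, and the jumps preserve this set. So there is a unique solution until it leaves all compact subsets. The bounds of Lemma \ref{lemmom} hold up to that time, and exclude such an exit.

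For the limit system, start from $(X^0,A^0)=(\xi_1,1)$. Let $\mu^k=\EE'(A^k\delta_{X^k})$, and let $(X^{k+1},A^{k+1})$ solve the equation with input $\mu^k$. By Lemma \ref{lemmom} and Jensen's inequality, $|X^k|$, $(A^k)^{\pm1}$ and $(m^k)^{\pm1}$ are tame. Let $Z^k$ be the vector (\ref{defZ}) for the iterates $k+1$ and $k$, the latter being barred. For $k\ge1$ put $\Delta^k=g(m^k\vee m^{k-1})D(\mu^k,\mu^{k-1})$. Lemma \ref{lemD} gives
\[
m^k(\Delta^k)^2\le\Theta_k\,\EE'|Z^{k-1}|^2,\qquad
\Theta_k=81\,g(m^k\vee m^{k-1})^2\,\ip{\pi^k+\pi^{k-1}}{V^2}\,\frac{m^k}{m^{k-1}}.
\]
The processes $\Theta_k$ are tame and adapted to the common noise. Define
\[
\tau_L=T\wedge\inf\{t:\Theta_k(t)>L\sqrt k\text{ for some }k\ge1\}.
\]
Markov's inequality gives $\PP(\tau_L<T)\le KL^{-4}\sum_kk^{-2}$.

Let $f_k(t)=\EE\sup_{s\le t\wedge\tau_L}|Z^k(s)|^2$. By Lemma \ref{lemZ} and the inequalities of Doob and Gronwall,
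\[
f_k(t)\le K\,\EE\int_0^{t\wedge\tau_L}A^k(\Delta^k)^2ds
=K\,\EE\int_0^{t\wedge\tau_L}m^k(\Delta^k)^2ds
\le KL\sqrt k\int_0^tf_{k-1}(s)ds.
\]
Therefore $f_k(T)\le f_0(T)(KLT)^k/\sqrt{k!}$, and $\sum_kf_k(T)^{1/2}<\infty$. By (\ref{back}) and the Cauchy--Schwarz inequality, $(X^k,A^k)$ converges almost surely, uniformly on $[0,\tau_L]$. As $L$ is arbitrary, it does so on $[0,T]$.

Tameness upgrades this to uniform convergence in every $L^p$, and passes to the limit by Fatou's lemma. Let $\mu$ be the weighted conditional law of the limit. By Lemma \ref{lemD}, $\sup_tg(m^k\vee m)D(\mu^k,\mu)\to0$ in $L^2$. Hence the limit solves the system.

For two solutions, the same argument with a single process $\Theta$ gives $f(t)\le KL\int_0^tf(s)ds$. Thus $f=0$ for each $L$, which proves uniqueness.
\end{proof}

The rate in Theorem \ref{thmE} is proved in Section \ref{sec5}.

\section{Necessary conditions: lower bounds}\label{sec4}

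Identify $\RR^2$ with $\CC$. Choose $\psi\in C_c^\infty(\CC;\CC)$ with $\psi(x)=x$ for $|x|\le3+\sqrt T$, and put $\Psi(z)=z/\sqrt{1+|z|^2}$. The common noise consists of independent real Brownian motions $W,W'$ and an independent Poisson process $N$ of rate one. There is no private noise. For a gauge $g$ and a number $L>0$, consider
\begin{equation}\label{ex}
dX=\mathrm i\,\Psi\big(Lg(m)\ip{\pi}{\psi}\big)dW,\qquad
dA=\begin{cases}BA\,dW'&\text{in case (B)},\\(e^\Gamma-1)A\,(dN-dt)&\text{in case (J)}.\end{cases}
\end{equation}
Let $\LL$ consist of $1$ and small multiples of the real and imaginary parts of $\psi$, so that $\ep_n=n^{-1/2}$. For $m\ge m'$, a gauge satisfies $0\le g(m)-g(m')\le g(m)(m-m')/m$. Since $\Psi$ is bounded and Lipschitz, (\ref{ex}) belongs to $\cS(g)$. For $g(m)=m$ and $L=1$, its diffusion coefficient is simply $\mathrm i\Psi(\ip{\mu}{\psi})$.

All weights equal one process $M$, which is therefore the total mass. For $a\in[-1,1]$, let $\zeta^a$ solve
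\[
d\zeta^a=\mathrm i\,\Psi\big(Lg(M)\zeta^a\big)dW,\qquad\zeta^a(0)=a.
\]
The noise is orthogonal to $\zeta^a$. By It\^o's formula, $y=|\zeta^a|^2$ has no martingale part, and
\begin{equation}\label{ode}
\frac{dy}{dt}=\frac{L^2g(M)^2y}{1+L^2g(M)^2y}.
\end{equation}
In particular $|\zeta^a|\le1+\sqrt T$ and $\zeta^0=0$.

Let $P_a$ be the law on $\{-1,1\}$ with mean $a$, let the $\xi_i$ have law $P_a$, and put $\bar\xi=\frac1n\sum_i\xi_i$. Then the solutions of the limit system and the particle system are
\begin{equation}\label{sol}
\bar X_i=\xi_i-a+\zeta^a,\quad\ip{\pi}{\psi}=\zeta^a,\qquad
X_i=\xi_i-\bar\xi+\zeta^{\bar\xi},\quad\ip{\pi^n}{\psi}=\zeta^{\bar\xi}.
\end{equation}
Indeed, these processes stay in the ball where $\psi(x)=x$, so they satisfy the equations.

\begin{lemma}\label{lemlow}
For every $\delta\in(0,1)$ there are $\tau\in(0,T)$ and $r_0$, independent of $a$, $L$ and $g$, such that for $r\ge r_0$ and $G=Lg(e^r)$,
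\[
\PP\Big(|\zeta^a(T)|\ge\min\big\{|a|e^{\tau G^2/4},\,1/G\big\}\Big)\ge e^{-(1+\delta)I(r)}.
\]
\end{lemma}

\begin{proof}
Choose $\tau$ with $T/(T-\tau)<1+\delta$. Suppose that $M\ge e^r$ on $[T-\tau,T]$. By (\ref{ode}), $y$ is nondecreasing, and $y'\ge G^2y/2$ on this interval as long as $G^2y\le1$. Hence $y(T)\ge\min\{a^2e^{\tau G^2/2},G^{-2}\}$.

It remains to estimate the probability of this event. The variable $\inf_{T-\tau\le t\le T}M(t)/M(T-\tau)$ is positive and independent of $M(T-\tau)$. It exceeds some $e^{-K}$ with probability at least $1/2$. So the event has probability at least $\frac12\PP(\ln M(T-\tau)\ge r+K)$.

In case (B), $\ln M(t)=BW'(t)-B^2t/2$, and the logarithm of the last probability is asymptotic to $-\frac T{T-\tau}I(r)$. In case (J), $\ln M(t)=\Gamma N(t)-(e^\Gamma-1)t$. Since $\ln\PP(N(t)\ge k)\sim-k\ln k$, the logarithm is asymptotic to $-I(r)$.
\end{proof}

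Take the initial law $P_0$. Then $\EE(n\bar\xi^2)=1$ and $\EE(n\bar\xi^2)^2\le3$, so the Paley--Zygmund inequality gives $\PP(|\bar\xi|\ge\frac12n^{-1/2})\ge3/16$. As $\bar\xi$ is independent of the common noise, (\ref{sol}) and Lemma \ref{lemlow} yield, for all $n$ and all $r\ge r_0$,
\begin{equation}\label{low}
K_p\,e_n(p)\ge\EE|\zeta^{\bar\xi}(T)|^p\ge\frac3{16}\min\Big\{\frac{e^{\tau G^2/4}}{2\sqrt n},\,\frac1G\Big\}^pe^{-(1+\delta)I(r)}.
\end{equation}

\begin{proof}[Proof of the lower bounds in Theorem \ref{thmT}]
Take $\delta=1/2$. If $g^*>0$, there are $c>0$ and $r_k\to\infty$ with $g(e^{r_k})^2\ge cI(r_k)$. Choose $L$ so that $\tau L^2c/4\ge2$. For each large $k$, (\ref{low}) gives
\[
\liminf_{n\to\infty}\sqrt n\,e_n(1)\ge K^{-1}e^{I(r_k)/2},
\]
with $K$ independent of $k$. Hence $\sqrt n\,e_n(1)\to\infty$.

If $g^*=\infty$, take $L=1$ and $r_k\to\infty$ such that $G_k=g(e^{r_k})$ satisfies $G_k^2/I(r_k)\to\infty$. Put $n_k=\lfloor e^{\tau G_k^2/2}\rfloor$. Then (\ref{low}) gives $e_{n_k}(1)\ge K^{-1}G_k^{-1}e^{-2I(r_k)}=n_k^{-o(1)}$.
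\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{thmKX}]
Let $g(m)=m$ and $L=1$. Choose $r$ so that $G^2=e^{2r}=2\tau^{-1}\ln n$. Then $e^{\tau G^2/4}=\sqrt n$, $I(r)\sim s_n$ and $\ln G=o(s_n)$. Since $\delta$ is arbitrary, (\ref{low}) gives
\begin{equation}\label{low2}
K_p\,e_n(p)\ge\EE|\zeta^{\bar\xi}(T)|^p\ge e^{-(1+o(1))s_n}.
\end{equation}
Take $\Phi=|\psi|^2$. By (\ref{sol}), $\frac1n\sum_i|X_i|^2=1-\bar\xi^2+|\zeta^{\bar\xi}|^2$ and $|\bar X_1|=1$. By exchangeability,
\[
\EE\Phi(X_1(T))-\EE\Phi(\bar X_1(T))=\EE|\zeta^{\bar\xi}(T)|^2-\frac1n.
\]
Thus (b) follows from (\ref{low2}) and part (a), which is proved in Section \ref{sec5}.

For (c), let $a=\frac12n^{-1/2}$. The $\chi^2$-divergence of $P_a^{\otimes n}$ from $P_0^{\otimes n}$ is $(1+a^2)^n-1\le1$. So their total variation distance is at most $1/2$, and the measure $P_0^{\otimes n}\wedge P_a^{\otimes n}$ has mass at least $1/2$. The quantity to be estimated is $0$ under $P_0$ and $\zeta^a(T)$ under $P_a$. The variable $\zeta^a(T)$ depends only on the common noise, whose law is the same in both models. The triangle inequality gives
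\[
\EE_0|\widehat\psi_n|+\EE_a|\widehat\psi_n-\zeta^a(T)|\ge\tfrac12\EE|\zeta^a(T)|.
\]
By Lemma \ref{lemlow} with the same $r$, the right side is at least $e^{-(1+o(1))s_n}$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thmW}(b)]
Let $d=2$ and $\LL=\{1,x^1,x^2\}$. Let $\xi_i=(\iota_i,0)$, where the $\iota_i$ are fair signs with empirical mean $\bar\iota$. Choose $\chi\in C_c^\infty(\RR)$ with $\chi(\pm1)=\pm1$, put $L=2/T$, and consider
\[
dX^1=0,\qquad dX^2=\chi(X^1)dW,\qquad dA=A\,\chi(X^1)\sin\big(L\ip{\pi}{x^2}\big)dW'.
\]
The assumptions of Theorem \ref{thmW} hold, and $X_i=(\iota_i,\iota_iW)$. In the limit system, $\bar A_i=1$ and $\ip{\pi}{x^1}=0$.

In the particle system, $\ip{\pi^n}{x^2}=W\ip{\pi^n}{x^1}$. Up to a term that does not depend on $i$, $\ln A_i$ equals $\iota_i\int\sin(L\ip{\pi^n}{x^2})dW'$. Therefore, when $\bar\iota=a\in(-1,1)$, we have $\ip{\pi^n}{x^1}=\tanh\vartheta^a$, where
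\[
d\vartheta^a=\sin(LW\tanh\vartheta^a)dW',\qquad\tanh\vartheta^a(0)=a.
\]
Given $W$, this equation has a smooth coefficient with bounded derivatives, and $\vartheta^0=0$. Differentiating in the initial value, we get
\[
\frac{\tanh\vartheta^a(T)}a\longrightarrow\exp\Big(L\int_0^TW\,dW'-\frac{L^2}2\int_0^TW^2dt\Big)\quad\text{in probability as }a\to0.
\]
The second moment of the limit is $\EE\exp(L^2\int_0^TW^2dt)$. This is infinite, because $\int_0^TW^2dt\ge T^{-1}(\int_0^TWdt)^2$ and $\int_0^TWdt$ is Gaussian with variance $T^3/3$.

By Fatou's lemma, $a^{-2}\EE\tanh^2\vartheta^a(T)\to\infty$ as $a\to0$. Since $\EE(n\bar\iota^2;|\bar\iota|\le n^{-1/4})\to1$, we conclude that $n\,e_n(2)\to\infty$.
\end{proof}

\section{Sufficient conditions: upper bounds}\label{sec5}

Let $\bar\mu^n=\frac1n\sum_{i=1}^n\bar A_i\delta_{\bar X_i}$. Given the common noise, its summands are independent and identically distributed, with mean $\mu$. We use the Marcinkiewicz--Zygmund inequality: for i.i.d.\ variables in a separable Hilbert space and $p\ge2$,
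\begin{equation}\label{MZ}
\EE\Big|\frac1n\sum_{i=1}^nY_i-\EE Y_1\Big|^p\le K_pn^{-p/2}\,\EE|Y_1|^p.
\end{equation}

\begin{lemma}\label{lemsamp}
For all $p\ge1$, $\sup_{t\le T}\|D(\bar\mu^n(t),\mu(t))\|_p\le K_p\ep_n$.
\end{lemma}

\begin{proof}
By (\ref{rhoD}), Lemma \ref{lemmom} and H\"older's inequality, it suffices to bound $\rho(\bar\mu^n,\mu)$ in every $L^p$, $p\ge2$. For finite $\LL$, apply (\ref{MZ}) under $\EE'$ to each $f\in\LL$.

In general, put $\varsigma=\bar\mu^n-\mu$. Let $\mathcal Q_l$ be the dyadic cubes of side $2^{-l}$, and let $x_Q$ be the centre of $Q$. For $f\in\LL$, let $f_l$ equal $f(x_Q)$ on each $Q\in\mathcal Q_l$. Then $|f-f_l|\le K2^{-l}$ and $|f(x_Q)|\le1+|x_Q|$. Writing $f=f_0+\sum_{l=1}^J(f_l-f_{l-1})+(f-f_J)$, we obtain
\[
\rho(\bar\mu^n,\mu)\le K2^{-J}(\bar m^n+m)+K\sum_{l=0}^J2^{-l}\sum_{Q\in\mathcal Q_l}(1+|x_Q|)|\varsigma(Q)|.
\]
Since $\sum_{Q\in\mathcal Q_l}(1+|x_Q|)^{-2d}\le K2^{ld}$, the inner sum is at most
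\[
K2^{ld/2}\Big(\sum_{Q\in\mathcal Q_l}(1+|x_Q|)^{2d+2}\varsigma(Q)^2\Big)^{1/2}.
\]
The last factor is the $\ell^2$-norm of a centred average of conditionally i.i.d.\ vectors. Their norms are at most $K\bar A_i(1+|\bar X_i|)^{d+1}$, which is tame. Hence (\ref{MZ}) gives
\[
\|\rho(\bar\mu^n,\mu)\|_p\le K_p\Big(2^{-J}+n^{-1/2}\sum_{l=0}^J2^{l(d/2-1)}\Big).
\]
Choose $J$ with $n^{1/d}\le2^J<2n^{1/d}$.
\end{proof}

\begin{lemma}\label{lemG}
Let $Z$ be a process in a Euclidean space, with $Z(0)=0$ and
\[
dZ=F^1dt+F^2dW+\int F^3\widetilde N(dt,dz),
\]
where $W$ is a Brownian motion and $\widetilde N$ is a compensated Poisson measure with intensity $\nu'$. Let $\ell\ge1$ and $S\ge0$ be progressively measurable with bounded paths, and let $\Lambda(t)=\int_0^t\ell\,ds$. Suppose that
\[
|F^1|+|F^2|\le K(\sqrt\ell\,|Z|+S),\qquad\int|F^3|^qd\nu'\le K_q|Z|^q\quad\text{for all }q\ge2,
\]
where $|F^2|$ is the Hilbert--Schmidt norm. Then for each $p\ge1$ there is $c_p$ such that, for all $c\ge c_p$,
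\[
\Big\|\sup_{t\le T}e^{-c\Lambda(t)}|Z(t)|\Big\|_p\le K_p\sup_{t\le T}\big\|e^{-c\Lambda(t)}S(t)\big\|_{2p}.
\]
The constants do not depend on the dimensions.
\end{lemma}

\begin{proof}
Let $q=2p$. We have $|x+y|^q-|x|^q-q|x|^{q-2}x\cdot y\le K_q(|x|^{q-2}|y|^2+|y|^q)$. By It\^o's formula and Young's inequality, the drift of $|Z|^q$ is therefore at most $K_q(\ell|Z|^q+S^q)$. If $qc\ge K_q$, localization and Fatou's lemma give, for every stopping time $\tau\le T$,
\[
\EE\,e^{-qc\Lambda(\tau)}|Z(\tau)|^q\le K_q\,\EE\int_0^\tau e^{-qc\Lambda}S^qdt.
\]
Lenglart's inequality \cite[Proposition IV.4.7]{RY} states that $\EE\sup_tY(t)^{1/2}\le3\,\EE\,C(T)^{1/2}$ whenever a nonnegative right-continuous adapted process $Y$ is dominated in this way by a continuous increasing process $C$. Together with Jensen's inequality, it gives the claim.
\end{proof}

From now on we take
\begin{equation}\label{ell}
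\ell=1+g(m^n\vee\bar m^n)^2\,\ip{\pi^n+\bar\pi^n}{V^2},\qquad\Lambda(t)=\int_0^t\ell\,ds,\qquad\Lambda_n=\Lambda(T).
\end{equation}
The next lemma is the key estimate. It reduces every upper bound to the tail of $\Lambda_n$.

\begin{lemma}\label{lemkey}
For each $p\ge1$ there is $c=c(p)$ such that
\begin{equation}\label{key}
\sup_{t\le T}\big\|e^{-c\Lambda_n}\cE_n(t)\big\|_p\le K_p\ep_n.
\end{equation}
Consequently, the following hold.
\begin{enumerate}[(a)]
\item Suppose that for every $q\ge1$ there are events $\Omega_n$ with $\PP(\Omega_n^c)\le K_qn^{-q}$ and $\EE(e^{q\Lambda_n};\Omega_n)\le K_q$. Then $e_n(p)\le K_p\ep_n^p$ for all $p\ge1$.
\item For each $p\ge1$ there is $\theta>0$ such that, for all $\delta\in(0,1)$,
\[
e_n(p)\le K_pn^{-\theta}+K_{p,\delta}\,\PP(\Lambda_n>\theta\ln n)^{1-\delta}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: the population.} Let $Z_i$ be the vector (\ref{defZ}) for $(X_i,A_i)$ and $(\bar X_i,\bar A_i)$, and let $\bZ=n^{-1/2}(Z_1,\dots,Z_n)$. Passing from $\mu^n$ to $\mu$ through $\bar\mu^n$, we may apply Lemma \ref{lemZ} with
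\[
\Delta=g(m^n\vee\bar m^n)D(\mu^n,\bar\mu^n)+g(\bar m^n\vee m)D(\bar\mu^n,\mu).
\]
Lemma \ref{lemD}, for the uniform law on $\{1,\dots,n\}$, gives
\begin{equation}\label{DZ}
\sqrt{\bar m^n}\,D(\mu^n,\bar\mu^n)\le9\,\ip{\pi^n+\bar\pi^n}{V^2}^{1/2}|\bZ|.
\end{equation}
Hence $\sqrt{\bar m^n}\,\Delta\le9\sqrt\ell\,|\bZ|+S$, where $S=\sqrt{\bar m^n}\,g(\bar m^n\vee m)D(\bar\mu^n,\mu)$. By Lemma \ref{lemsamp} and tameness, $\sup_t\|S(t)\|_q\le K_q\ep_n$ for all $q$.

Regard $\bZ$ as driven by $(W_0,\dots,W_n)$ and $(N_0,\dots,N_n)$. The squared norms of its drift and diffusion coefficients are at most
\[
\frac Kn\sum_{i=1}^n\big(|Z_i|^2+\bar A_i\Delta^2\big)=K\big(|\bZ|^2+\bar m^n\Delta^2\big)\le K\big(\ell|\bZ|^2+S^2\big).
\]
A common jump with mark $z$ has size at most $Kj(z)|\bZ|$. The $q$-th powers of the $n$ private jump sizes add up to at most
\[
\sum_{i=1}^n\big(Kj(z)n^{-1/2}|Z_i|\big)^q\le\big(Kj(z)|\bZ|\big)^q,\qquad q\ge2.
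\]
So Lemma \ref{lemG} applies with constants independent of $n$. For large $c$,
\[
\Big\|\sup_{t\le T}e^{-c\Lambda(t)}|\bZ(t)|\Big\|_{8p}\le K\ep_n.
\]
By (\ref{rhoD}) and (\ref{DZ}), each of $\rho(\mu^n,\mu)$, $\rho(\pi^n,\pi)$ and $\sqrt{\bar A_1}\Delta$ is at most a tame process times $|\bZ|+D(\bar\mu^n,\mu)$. After multiplication by $e^{-c\Lambda(t)}$, each therefore has $L^{4p}$-norm at most $K\ep_n$, uniformly in $t$.

\emph{Step 2: one particle.} Apply Lemma \ref{lemG} to $Z_1$, with $S=\sqrt{\bar A_1}\Delta$. For large $c$, this gives $\|\sup_te^{-c\Lambda(t)}|Z_1(t)|\|_{2p}\le K\ep_n$. Now (\ref{key}) follows from (\ref{back}) and $\Lambda(t)\le\Lambda_n$.

\emph{Step 3: removing the discount.} Note that $\cE_n$ is tame. With $c=c(2p)$,
\[
\EE\,\cE_n^p\le\|e^{-c\Lambda_n}\cE_n\|_{2p}^p\,\EE(e^{2pc\Lambda_n};\Omega_n)^{1/2}+\|\cE_n\|_{2p}^p\,\PP(\Omega_n^c)^{1/2}.
\]
Taking $q\ge\max\{p,2pc\}$ and using $n^{-1/2}\le K\ep_n$, we get (a).

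For (b), the event $\{\Lambda_n\le\theta\ln n\}$ contributes at most $Kn^{pc(p)\theta}\ep_n^p$. Since $\ep_n\le Kn^{-1/(d+2)}$, this is at most $Kn^{-\theta}$ for small $\theta$. On the complement we use H\"older's inequality and tameness.
\end{proof}

Since $\ell$ is tame, $\PP(\Lambda_n>\theta\ln n)=O((\ln n)^{-q})$ for every $q$. So Lemma \ref{lemkey}(b) completes the proof of Theorem \ref{thmE}.

For $\kappa=0$, (\ref{ell}) gives
\begin{equation}\label{LH}
\Lambda_n\le T\big(1+2g(e^{H_n})^2\big),\qquad H_n=\sup_{t\le T}\ln\big(m^n(t)\vee\bar m^n(t)\big)\ge0.
\end{equation}
Outside a negligible event, only the common noise contributes to the tail of $H_n$.

\begin{lemma}\label{lemmass}
In case (B) or (J), there are events $\Omega_n$ such that, for all $q\ge1$, $\delta\in(0,1)$ and $r\ge0$,
\[
\PP(\Omega_n^c)\le K_qn^{-q},\qquad\PP(\{H_n>r\}\cap\Omega_n)\le K_\delta\,e^{-(1-\delta)I(r)}.
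\]
\end{lemma}

\begin{proof}
We treat $m^n$; the argument for $\bar m^n$ is the same. Let $w_i=A_i/(nm^n)$, and let the index $i$ on a coefficient denote its value along particle $i$. Define
\begin{align*}
Y^0(t)&=\int_0^t\sum_iw_i(\beta_i^0)^\top dW_0+\int_0^t\int_{U_0}\ln\Big(1+\sum_iw_i\gamma_i\Big)\widetilde N_0(ds,dz),\\
Y^1(t)&=\sum_i\int_0^tw_i(\beta_i^1)^\top dW_i+\sum_i\int_0^t\int_{U_1}w_i\gamma_i\,\widetilde N_i(ds,dz).
\end{align*}
Apply It\^o's formula to $\ln m^n$. The second-order term is nonpositive, and so are the jump corrections, because $\ln(1+x)\le x$. Hence
\[
\ln m^n(t)\le KT+Y^0(t)+Y^1(t).
\]
The process
\begin{equation}\label{Q}
Q_n=n\sum_iw_i^2=(m^n)^{-2}\,\frac1n\sum_iA_i^2
\end{equation}
is tame. By the BDG and Kunita inequalities,
\[
\EE\sup_t|Y^1|^{2q}\le K_q\,\EE\sup_t(Q_n/n)^q\le K_qn^{-q}.
\]
Let $\Omega_n$ be the event that $\sup_t|Y^1|\le1$ for both $m^n$ and $\bar m^n$. This gives the first bound.

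In case (B), $Y^0$ is a continuous martingale with bracket at most $B^2T$. Hence $\PP(\sup_tY^0>r)\le e^{-I(r)}$.

In case (J), the jump integrand $y$ of $Y^0$ satisfies $y\le\Gamma$ and $|y|\le Kj$. For $\lambda>0$ we have $e^{\lambda y}-1-\lambda y\le\frac12\lambda^2y^2e^{\lambda\Gamma}$. So $\exp(\lambda Y^0(t)-K\lambda^2e^{\lambda\Gamma}t)$ is a supermartingale, and
\[
\PP\Big(\sup_tY^0>r\Big)\le\exp\big(-\lambda r+KT\lambda^2e^{\lambda\Gamma}\big).
\]
With $\lambda=(1-\delta/2)\ln(1+r)/\Gamma$, the exponent is $-(1-\delta/2)I(r)+o(r)$.

In both cases $I(r-K)/I(r)\to1$ as $r\to\infty$, and the second bound follows.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems \ref{thmT} and \ref{thmKX}]
Lemma \ref{lemmass} with $\delta=1/4$ gives
\begin{equation}\label{expI}
\EE\big(e^{I(H_n)/2};\Omega_n\big)\le K.
\end{equation}
If $g^*=0$, then (\ref{LH}) shows that $q\Lambda_n\le K_q+I(H_n)/2$ for every $q$. Hence Lemma \ref{lemkey}(a) applies.

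If $g^*<\infty$, then $\Lambda_n\le K(1+I(H_n))$. By (\ref{expI}) and the bound on $\PP(\Omega_n^c)$, the probability $\PP(\Lambda_n>\theta\ln n)$ decays polynomially. Lemma \ref{lemkey}(b) then gives a polynomial rate.

If $g(m)=m$ and $n$ is large, then $\Lambda_n>\theta\ln n$ forces $H_n>\frac12\ln\ln n-K$. Lemmas \ref{lemkey}(b) and \ref{lemmass} give, for some $\theta'>0$,
\[
e_n(p)\le K_\delta n^{-\theta'}+K_\delta\exp\Big(-(1-\delta)^2I\big(\tfrac12\ln\ln n-K\big)\Big).
\]
Since $s_n=o(\ln n)$ and $\delta$ is arbitrary, Theorem \ref{thmKX}(a) follows.
\end{proof}

\begin{remark}
If the weights have no common noise, then $Y^0=0$ and $H_n\le K$ on $\Omega_n$. For $\kappa=0$, Lemma \ref{lemkey}(a) then gives $e_n(p)\le K_p\ep_n^p$ for every gauge.
\end{remark}

\begin{proof}[Proof of the upper bounds in Theorem \ref{thmW}]
Here $\ell\le K(1+\ip{\pi^n+\bar\pi^n}{|x|^2})$. We estimate the term with $\pi^n$; the same estimates hold for $\bar\pi^n$, with barred quantities. For $c\in(0,1)$, put
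\[
\Xi_n=\frac1n\sum_i\exp\Big(2c\sup_{t\le T}|X_i(t)|^2\Big).
\]
With $Q_n$ as in (\ref{Q}), the inequalities of Jensen and Cauchy--Schwarz give
\begin{equation}\label{var}
c\,\ip{\pi^n}{|x|^2}\le\ln\sum_iw_ie^{c|X_i|^2}\le\tfrac12\ln Q_n+\tfrac12\ln\Xi_n.
\end{equation}
Since $b,\sigma$ are bounded and $\eta=0$, the variable $\sup_t|X_i|$ has a Gaussian tail bound, uniformly in $i$ and $n$. So $\EE\,\Xi_n\le K$ for small $c$. As $Q_n$ is tame, (\ref{var}) gives $\PP(\Lambda_n>y)\le Ke^{-y/K}$. Lemma \ref{lemkey}(b) now yields the polynomial rate in (b).

Suppose that $\sigma^0=0$. For a fixed coordinate $k$, the martingale parts of $X_1^k,\dots,X_n^k$ are continuous and mutually orthogonal, with brackets at most $KT$. By Knight's theorem \cite[Theorems V.1.9 and V.1.10]{RY}, on an enlarged space they are time changes of independent Brownian motions. Their suprema are therefore bounded by variables $\varrho_1^k,\dots,\varrho_n^k$ which, for each $k$, are i.i.d.\ with Gaussian tails. By convexity of the exponential,
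\[
\Xi_n\le K\Big(\frac1n\sum_ie^{Kc|\xi_i|^2}+\sum_{k=1}^d\frac1n\sum_ie^{Kc(\varrho_i^k)^2}\Big).
\]
Given $q$, choose $c$ so small that all summands belong to $L^{2q}$. By (\ref{MZ}), each of these $d+1$ averages exceeds its mean by more than one with probability at most $K_qn^{-q}$.

Hence, for a suitable constant $K_q'$, the event $\Omega_n=\{\Xi_n\vee\bar\Xi_n\le K'_q\}$ satisfies $\PP(\Omega_n^c)\le K_qn^{-q}$. On this event, (\ref{var}) gives
\[
e^{q\Lambda_n}\le K_q\sup_{t\le T}\big(Q_n\bar Q_n\big)^{K_q},
\]
and the right side has bounded expectation. Lemma \ref{lemkey}(a) proves (a).
\end{proof}

\section{Two examples}\label{sec6}

\begin{exmp}[Weighted mean-field control of a finite population]
Take a cost functional of the form used in \cite{TX24},
\[
J(u)=\EE\Big(\int_0^Tf(\bar X_1,\bar A_1,\mu,u_1)dt+\Phi(\bar X_1(T),\bar A_1(T))\Big).
\]
Let $J_n(u)$ be the same expression for $(X_1,A_1,\mu^n)$. It is the average cost of $n$ agents who apply the same rule $u$ to the common noise and their own noise.

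Assume Hypothesis \ref{hyp}, and that $f(0,1,\delta_0,\cdot)$ is bounded. Assume also that $f$ and $\Phi$ are locally Lipschitz in $(x,a,\mu)$, with $\rho$ as the distance on measures. Their Lipschitz constants may grow polynomially in $|x|+a+\|\mu\|$, uniformly in $u$. H\"older's inequality and Lemma \ref{lemmom} give, for every $p>1$,
\[
\big|\inf_uJ_n(u)-\inf_uJ(u)\big|\le\sup_u|J_n(u)-J(u)|\le K_p\sup_ue_n(p)^{1/p}.
\]
An optimal control for $J$ is therefore optimal for $J_n$, within this class of controls, up to twice the same bound.

For systems in $\cS(g)$ with $g^*=0$, the bound is $K\ep_n$. For $g(m)=m$, letting $p\downarrow1$ gives $e^{-(1-o(1))s_n}$. By Theorem \ref{thmKX}(b), the latter bound on the difference of the values is attained, already when $U$ has one point.
\end{exmp}

\begin{exmp}[A particle filter in a feedback loop]
Consider a hidden state $X$ and an observation $Y$,
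\[
dX=b(X,u)dt+\sigma(X,u)dW,\qquad dY=h(X)dt+dW',
\]
where $W$ and $W'$ are independent. The coefficients $b,\sigma,h$ are bounded and Lipschitz, and the initial law is sub-Gaussian. The controller would like to use $u=\mathbf k(\pi)$, where $\pi$ is the exact filter and $\mathbf k$ is a $W_1$-Lipschitz map into a Euclidean space. Instead, it runs $n$ weighted particles on the observations, without resampling, and uses $u=\mathbf k(\pi^n)$. The errors of the filter then act on the state and on later observations.

Under the reference measure, $Y=W_0$ is a Brownian motion. The particles form a system covered by Theorem \ref{thmW}(a), with $\beta^0=h$. The state and its likelihood, $(X_{n+1},A_{n+1})$, solve the equation with input $\mu^n$ and with the private noise of index $n+1$. By Girsanov's theorem, the physical law is $A_{n+1}(T)\,d\PP$. The loop with the exact filter is described in the same way by $(\bar X_{n+1},\bar A_{n+1})$.

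The proof of Lemma \ref{lemkey} does not use that the tagged particle is one of the $n$ interacting ones. So Theorem \ref{thmW}(a) also holds with the index $n+1$ in place of $1$. For every Lipschitz $\Phi$, the expected terminal costs of the two loops satisfy
\[
\big|\EE\big(A_{n+1}(T)\Phi(X_{n+1}(T))\big)-\EE\big(\bar A_{n+1}(T)\Phi(\bar X_{n+1}(T))\big)\big|\le K\ep_n.
\]
If $\mathbf k$ is a Lipschitz function of the conditional mean, we may take $\LL$ finite, and the bound is $Kn^{-1/2}$ in every dimension.
\end{exmp}

\section{Concluding remarks}\label{sec7}

For bounded test functions, we have determined which gauges give the sampling rate and which give a polynomial rate, and we have found the exact rate under the Lipschitz condition of \cite{KX99}. The mechanism is the same throughout. While the total mass is of order $m$, a sampling error can grow like $\exp(c\,g(m)^2t)$. The rate is then set by the probability that the common noise pushes $g(m)^2$ up to the order $\ln n$. The choice between $\mu$ and $\mu/m$ in a model therefore decides whether the mean-field limit is guaranteed to approximate expected costs at a polynomial rate.

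Our results assume positive weights with bounded coefficients, and jump coefficients that do not depend on the measure. They also assume that $b(0,\mu,u)$ and $\sigma(0,\mu,u)$ grow at most linearly in the mass. Growth in the first moment of $\mu$, which \cite{TX24} allows for the limit equation, is not covered. Neither are resampling and controls that observe all private noises. Finally, the systems in Section \ref{sec4} have no private noise. We do not know whether a uniformly elliptic private noise changes the constants in Theorem \ref{thmKX}.

\end{document}
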